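# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR SUBSAMPLING IN PENALIZED SPLINE SINGLE INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give a short proof of the theorem of Smithson, Li and Peng (2024) on the weighted subsampling estimator in a penalized spline single index model of fixed or growing dimension. We minimize the subsample objective over one ball and obtain the existence, rate and linear expansion of a local minimizer from one inequality, with no fixed point theorem. We assume consistency of the full data estimator, curvature, moment and Lipschitz bounds on the Hessians, and a restriction on the growth of the dimension. If the score covariance is also well conditioned, Lindeberg's condition is necessary and sufficient for asymptotic normality. The theorem is false as printed, as we show by examples. We prove it in the form that the original proof uses, with one hypothesis dropped and another weakened. The same argument covers the unweighted estimator.

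***Keywords*** Asymptotic normality · Growing dimension · Inverse probability · Penalized spline · Single index model · Subsampling

## 1 Introduction

A single index model (SIM) relates a response to one linear combination of the covariates through an unknown link. The link can be fitted by penalized splines (Yu & Ruppert, 2002), but the resulting nonconvex optimization is expensive for large data. Optimal subsampling reduces the cost by fitting a small nonuniform subsample; see Wang, *et al.* (2018) for logistic regression, and Wang, *et al.* (2026) for a kernel-based SIM of fixed dimension. Smithson, Li and Peng (2024), henceforth SLP, developed the approach for the penalized spline SIM. Their A-optimal distributions rest on their Theorem 1, which gives the rate, linear expansion and normal limit of the subsampling estimator while the dimension may grow.

Existing arguments for such results can be grouped by how they produce the estimator. The first group finds a root of the score. SLP follow the scheme of Chatterjee and Bose (2005). They rewrite the subsample with multinomial weights, bound a rescaled remainder process on balls of arbitrary radius, verify a sign condition on the boundary, and apply Theorem 6.3.4 of Ortega and Rheinboldt (1970), a consequence of Brouwer's fixed point theorem. One must then still free the root from the choice of radius and show that it is a minimizer. Kuchibhotla (2018) obtains roots of general smooth estimating equations from Banach's fixed point theorem.

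The second group works with the objective. Fan and Li (2001) compare its values on a sphere with its value at the center, and derive the expansion separately. Loh and Wainwright (2015) bound the error through the first-order inequality at a constrained minimizer. Spokoiny (2025) localizes the minimizer of a perturbed strongly convex function by the sign of a radial derivative.

Our proof belongs to the second group, and its ingredients are classical. The radial derivative is used as in the last two papers. A radius proportional to the norm of the score appears in Kuchibhotla (2018), whose Theorem 2.1 is the closest general result and could supply the root in our Step 3. Our contribution is an arrangement in which compactness and one-variable calculus replace the fixed point theorem, together with weaker hypotheses and a corrected statement.

## 2 Overview of the Model and the Argument

The data satisfy $y_i=m_0(\boldsymbol\beta_0^t\mathbf x_i)+\epsilon_i$, $i=1,\dots,n$, with $\mathbf x_i\in\mathbb R^p$. The link $m_0$ is approximated by $\boldsymbol\delta^t\mathbf B$, where $\mathbf B$ is a vector of $d$ basis functions. Put $q=p+d$ and

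$$\boldsymbol\beta(\boldsymbol\phi)=\frac{(1,\boldsymbol\phi^t)^t}{\sqrt{1+\|\boldsymbol\phi\|^2}},\qquad \boldsymbol\theta=(\boldsymbol\phi^t,\boldsymbol\delta^t)^t\in\mathbb R^{q-1},\qquad e_i(\boldsymbol\theta)=y_i-\boldsymbol\delta^t\mathbf B(\boldsymbol\beta(\boldsymbol\phi)^t\mathbf x_i).$$

The full data estimator $\hat{\boldsymbol\theta}$ of the target $\boldsymbol\theta_0$ minimizes

$$Q_n(\boldsymbol\theta)=\frac1n\sum_{i=1}^n e_i(\boldsymbol\theta)^2+\lambda P(\boldsymbol\theta),\qquad\lambda\ge0. \tag{2.1}$$

The functions $e_i$ and the penalty $P$ are twice differentiable near $\boldsymbol\theta_0$. The dimension, design, basis, penalty and $\lambda$ may vary with $n$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm and $|\cdot|_o$ for the operator norm.

The argument is as follows. Given the data, the subsample objective is an average of i.i.d. terms. Markov's inequality therefore controls its gradient, its Hessian and the Lipschitz constant of its Hessian. We minimize the objective over a ball whose radius is set by the gradient. The mean value inequality shows that the minimizer is interior, and the same inequality is then the linear expansion.

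Section 3 states the results and compares them with those of SLP. Section 4 gives the proofs. Section 5 contains counterexamples to the printed statement, which the proofs do not use.

## 3 The Subsampling Estimators and Their Asymptotic Normality

In this section, we define the two estimators and state their limit theorems.

### 3.1 The Weighted Estimator

Let $\boldsymbol\pi=(\pi_i)$ be a distribution on the data points with all $\pi_i>0$; it may depend on the data. Draw $r$ points from $\boldsymbol\pi$ with replacement, where $r\to\infty$ as $n\to\infty$. A star with subscript $j$ marks a quantity evaluated at the $j$th draw, and $\mathrm P^*,\mathrm E^*$ are conditional on the data. The Hansen–Hurwitz (1943) estimator of (2.1) is

$$Q_n^*(\boldsymbol\theta)=\frac1r\sum_{j=1}^r\frac{e_j^*(\boldsymbol\theta)^2}{n\pi_j^*}+\lambda P(\boldsymbol\theta). \tag{3.1}$$

Denote its gradient by $\boldsymbol\Psi^*(\boldsymbol\theta)$ and its Hessian by $\mathbf H^*(\boldsymbol\theta)$. Let $\mathbf g_i$ and $\dot{\mathbf g}_i$ be the gradient and Hessian of $e_i^2$, let $P'$ and $\ddot P$ be those of $P$, and let $\hat{\mathbf H}$ be the Hessian of $Q_n$ at $\hat{\boldsymbol\theta}$. Set

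$$\hat{\boldsymbol\psi}_i=\frac{\mathbf g_i(\hat{\boldsymbol\theta})}{n\pi_i}+\lambda P'(\hat{\boldsymbol\theta}),\qquad \hat{\boldsymbol\Sigma}=\sum_{i=1}^n\pi_i\hat{\boldsymbol\psi}_i\hat{\boldsymbol\psi}_i^t,\qquad \hat\lambda=\lambda_{\max}(\hat{\boldsymbol\Sigma})>0,\qquad a_n=\sqrt{\frac{q}{r\hat\lambda}}. \tag{3.2}$$

Since $\sum_i\pi_i\hat{\boldsymbol\psi}_i=Q_n'(\hat{\boldsymbol\theta})=0$, each $\hat{\boldsymbol\psi}_j^*$ has conditional mean zero and covariance $\hat{\boldsymbol\Sigma}$. These are the summands in SLP's (3.3); their (3.5) omits the penalty term.

### 3.2 Asymptotic Normality

Our assumptions parallel SLP's (A1)–(A5).

**C1** $\lambda_{\max}(\hat{\boldsymbol\Sigma})/\lambda_{\min}(\hat{\boldsymbol\Sigma})=O_P(1)$.

**C2** For a constant $b_0>0$, $\lambda_{\min}(\hat{\mathbf H})\ge b_0\hat\lambda$ with probability tending to one.

**C3** $\displaystyle \frac qr\,\frac1n\sum_{i=1}^n\frac{\|\dot{\mathbf g}_i(\hat{\boldsymbol\theta})\|^2}{n\pi_i}=o_P(\hat\lambda^2)$.

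**C4** There are a ball $\mathbb N_0$ of fixed radius about $\boldsymbol\theta_0$, a point $\boldsymbol\theta_1$ with $\|\boldsymbol\theta_1-\hat{\boldsymbol\theta}\|=O_P(a_n)$, and numbers $h,\eta_i\ge0$ such that, with probability tending to one, for all $\boldsymbol\theta\in\mathbb N_0$ and all $i$,

$$|\ddot P(\boldsymbol\theta)-\ddot P(\boldsymbol\theta_1)|_o\le h\|\boldsymbol\theta-\boldsymbol\theta_1\|,\qquad |\dot{\mathbf g}_i(\boldsymbol\theta)-\dot{\mathbf g}_i(\boldsymbol\theta_1)|_o\le\eta_i\|\boldsymbol\theta-\boldsymbol\theta_1\|.$$

Here $\boldsymbol\theta_1,h,\eta_i$ may depend on the data, and

$$\frac1n\sum_{i=1}^n\eta_i+\lambda h=o_P\big(\sqrt r\,\hat\lambda^{3/2}/q\big). \tag{3.3}$$

**C5** For a given unit vector $\mathbf u=\mathbf u_n$, put $s_n^2=\mathbf u^t\hat{\mathbf H}^{-1}\hat{\boldsymbol\Sigma}\hat{\mathbf H}^{-1}\mathbf u$ and $z_i=s_n^{-1}\mathbf u^t\hat{\mathbf H}^{-1}\hat{\boldsymbol\psi}_i$. For every $\epsilon>0$,

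$$\sum_{i=1}^n\pi_iz_i^2\,\mathbf 1[|z_i|\ge\epsilon\sqrt r]=o_P(1).$$

**Theorem 1** *Suppose that $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|=o_P(1)$, that $q=o_P(r\hat\lambda)$, and that (C2)–(C4) hold.*

*(i) There is a random vector $\hat{\boldsymbol\theta}^*$ which is a strict local minimizer of $Q_n^*$ with probability tending to one, such that, in probability,*

$$q^{-1/2}\hat\lambda^{1/2}\sqrt r\,(\hat{\boldsymbol\theta}^*-\hat{\boldsymbol\theta})=O_{P^*}(1), \tag{3.4}$$

$$\hat{\mathbf H}\sqrt r\,(\hat{\boldsymbol\theta}^*-\hat{\boldsymbol\theta})=-\frac1{\sqrt r}\sum_{j=1}^r\hat{\boldsymbol\psi}_j^*+o_{P^*}(\hat\lambda^{1/2}). \tag{3.5}$$

*(ii) If (C1) also holds, then (C5) is necessary and sufficient for*

$$s_n^{-1}\sqrt r\,\mathbf u^t(\hat{\boldsymbol\theta}^*-\hat{\boldsymbol\theta})\Rightarrow N(0,1)\quad\text{given the data, in probability.} \tag{3.6}$$

**Remark 1** *(Weaker hypotheses)* Conclusions (3.4)–(3.6) are SLP's (3.9)–(3.11). We do not need the first half of their (A3), and part (i) does not need (A1). Their condition (3.8) reads

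$$\frac{q^2}{r}\,\frac1n\sum_{i=1}^n\Big(1+\frac1{rn\pi_i}\Big)\eta_i^2+\frac{\lambda^2q^2h^2}{r}=o_P(\hat\lambda^3).$$

It implies (3.3) by the Cauchy–Schwarz inequality. Condition (3.3) involves only the mean of the $\eta_i$ and contains no inverse probabilities.

**Remark 2** *(Corrections)* Theorem 1 departs from the printed statement in the following places. In each, we adopt what SLP's proof uses or produces, and an example in Section 5 shows that the literal reading is false.

(a) The second half of (A3) is printed with $O_P$ where (C3) has $o_P$. SLP's bound (8.5) requires $o_P$, and their Example 1 is written with $o_P$. See Example 2.

(b) The Lipschitz bounds in (A4) are printed at $\boldsymbol\theta_0$, but SLP's (8.4) applies them at $\hat{\boldsymbol\theta}$. That is the case $\boldsymbol\theta_1=\hat{\boldsymbol\theta}$ of (C4), and it is available whenever the Hessians are Lipschitz on $\mathbb N_0$. The printed choice $\boldsymbol\theta_1=\boldsymbol\theta_0$ is also covered if $\|\hat{\boldsymbol\theta}-\boldsymbol\theta_0\|=O_P(a_n)$. Consistency alone is not enough; see Example 3.

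(c) The sum in (A5) is printed with weights $1/n$, whereas Lindeberg's condition for draws from $\boldsymbol\pi$ has weights $\pi_i$. The printed condition implies (C5) if $\max_i n\pi_i=O_P(1)$, but not in general; see Example 4. By part (ii), (C5) cannot be weakened.

(d) SLP say that the estimator minimizes $Q_n^*$, and attach $q=o_P(r\hat\lambda)$ only to the rate and the expansion. Their proof produces a stationary point near $\hat{\boldsymbol\theta}$ and uses this condition from its first lines. The minimizer need not be global, and without the condition it need not exist; see Examples 5 and 6.

**Example 1** *(The dimension)* Take SLP's typical case, in which $\hat\lambda$ and $n\min_i\pi_i$ are bounded away from zero and $\max_i\|\dot{\mathbf g}_i(\hat{\boldsymbol\theta})\|=O_P(q)$. Suppose that the Hessians are Lipschitz on $\mathbb N_0$ with $h+\max_i\eta_i=O_P(q^{3/2})$. Then (C3), (C4) and $q=o_P(r\hat\lambda)$ all follow from $(1+\lambda)^2q^5=o(r)$. For bounded $\lambda$, this is their rate $p+d=o(r^{1/5})$.

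### 3.3 The Unweighted Estimator

Let $\tilde Q_n^*$ be (3.1) without the divisors $n\pi_j^*$. Let $\tilde{\boldsymbol\theta}$ minimize $\tilde Q_n=\mathrm E^*\tilde Q_n^*=\sum_i\pi_ie_i^2+\lambda P$, and let $\tilde{\mathbf H}$ be the Hessian of $\tilde Q_n$ at $\tilde{\boldsymbol\theta}$. Put $\tilde{\boldsymbol\psi}_i=\mathbf g_i(\tilde{\boldsymbol\theta})+\lambda P'(\tilde{\boldsymbol\theta})$, and define $\tilde{\boldsymbol\Sigma}$, $\tilde\lambda$ and $a_n$ from these as in (3.2). The next result is SLP's Theorem 2, with the corrections of Remark 2.

**Theorem 2** *Theorem 1 holds for $\tilde Q_n^*$ when hats are replaced by tildes throughout, and the averages over $i$ in (C3) and (3.3) are replaced by $\sum_i\pi_i\|\dot{\mathbf g}_i(\tilde{\boldsymbol\theta})\|^2$ and $\sum_i\pi_i\eta_i$, respectively.*

## 4 Proofs of Theorems 1 and 2

The symbols $O_P$ and $o_P$ refer to the joint law of the data and the draws. Because $\mathrm P(A)=\mathrm E\,\mathrm P^*(A)$ and $0\le\mathrm P^*(A)\le1$, they are equivalent to $O_{P^*}$ and $o_{P^*}$ in probability. If $X\ge0$ and $b>0$ is a function of the data, Markov's inequality gives $\mathrm P(X>cb)\le\mathrm E\min\{1,\mathrm E^*X/(cb)\}$ for $c>0$. Hence a bound $O_P(b)$ or $o_P(b)$ on $\mathrm E^*X$ passes to $X$.

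We quote the Lindeberg–Feller theorem (Chung, 2001, Theorem 7.2.1) for i.i.d. rows, where its negligibility condition is automatic.

**Lemma 1** *For each $n$, let $Z_{n1},\dots,Z_{nr}$ be i.i.d. with mean zero and variance one, where $r=r_n\to\infty$. Then $r^{-1/2}\sum_jZ_{nj}\Rightarrow N(0,1)$ if and only if $\mathrm E\,Z_{n1}^2\mathbf 1[|Z_{n1}|\ge\epsilon\sqrt r]\to0$ for every $\epsilon>0$.*

**Proof of Theorem 1.** *Step 1: three averages.* Put

$$\mathbf S=\boldsymbol\Psi^*(\hat{\boldsymbol\theta})=\frac1r\sum_{j=1}^r\hat{\boldsymbol\psi}_j^*,\qquad \mathbf M=\mathbf H^*(\hat{\boldsymbol\theta})-\hat{\mathbf H},\qquad L=\frac1r\sum_{j=1}^r\frac{\eta_j^*}{n\pi_j^*}+\lambda h.$$

Given the data, $\mathbf S$ and $\mathbf M$ are centered averages of $r$ i.i.d. terms, and the penalty cancels in $\mathbf M$. Thus

$$\mathrm E^*\|\mathbf S\|^2=\frac{\mathrm{Tr}(\hat{\boldsymbol\Sigma})}{r}\le\hat\lambda^2a_n^2,\qquad \mathrm E^*\|\mathbf M\|^2\le\frac1{rn}\sum_{i=1}^n\frac{\|\dot{\mathbf g}_i(\hat{\boldsymbol\theta})\|^2}{n\pi_i},\qquad \mathrm E^*L=\frac1n\sum_{i=1}^n\eta_i+\lambda h.$$

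By (C3), (3.3) and Markov's inequality,

$$\|\mathbf S\|=O_P(\hat\lambda a_n),\qquad \|\mathbf M\|+a_nL=o_P(\hat\lambda/\sqrt q). \tag{4.1}$$

*Step 2: one ball.* Let $\mu=b_0\hat\lambda$, and let $K$ be the closed ball about $\hat{\boldsymbol\theta}$ of radius $\rho=a_n+2\|\mathbf S\|/\mu$. Then $\rho=O_P(a_n)=o_P(1)$, so $K\subset\mathbb N_0$ with probability tending to one. In that case, (C4) and the triangle inequality through $\boldsymbol\theta_1$ give, for all $\boldsymbol\theta\in K$,

$$|\mathbf H^*(\boldsymbol\theta)-\hat{\mathbf H}|_o\le D:=\|\mathbf M\|+L\big(\rho+2\|\hat{\boldsymbol\theta}-\boldsymbol\theta_1\|\big). \tag{4.2}$$

By (4.1), $D=o_P(\hat\lambda/\sqrt q)$. Hence the event on which $K\subset\mathbb N_0$, (4.2) holds and $2D\le\mu\le\lambda_{\min}(\hat{\mathbf H})$ has probability tending to one. We work on this event, and set $\hat{\boldsymbol\theta}^*=\hat{\boldsymbol\theta}$ off it.

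*Step 3: the minimizer.* By (4.2), $Q_n^*$ is strictly convex on the compact set $K$. It therefore has a unique, hence measurable, minimizer $\hat{\boldsymbol\theta}^*=\hat{\boldsymbol\theta}+\mathbf v$ over $K$. The mean value inequality for $\boldsymbol\theta\mapsto\boldsymbol\Psi^*(\boldsymbol\theta)-\hat{\mathbf H}\boldsymbol\theta$ gives

$$\|\boldsymbol\Psi^*(\hat{\boldsymbol\theta}^*)-\mathbf S-\hat{\mathbf H}\mathbf v\|\le D\|\mathbf v\|. \tag{4.3}$$

The function $t\mapsto Q_n^*(\hat{\boldsymbol\theta}+t\mathbf v)$ on $[0,1]$ is smallest at $t=1$, so its derivative there is nonpositive. With (4.3), this yields

$$0\ge\mathbf v^t\boldsymbol\Psi^*(\hat{\boldsymbol\theta}^*)\ge\tfrac12\mu\|\mathbf v\|^2-\|\mathbf S\|\,\|\mathbf v\|.$$

Thus $\|\mathbf v\|\le2\|\mathbf S\|/\mu<\rho$, which proves (3.4) and shows that $\hat{\boldsymbol\theta}^*$ is interior to $K$. So $\hat{\boldsymbol\theta}^*$ is a strict local minimizer and $\boldsymbol\Psi^*(\hat{\boldsymbol\theta}^*)=0$. Now (4.3) says that $\mathbf R=\sqrt r(\hat{\mathbf H}\mathbf v+\mathbf S)$ satisfies

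$$\|\mathbf R\|\le\sqrt r\,D\rho=o_P\big(\sqrt r\,\hat\lambda a_n/\sqrt q\big)=o_P(\hat\lambda^{1/2}),$$

which is (3.5).

*Step 4: the normal limit.* By the definition of $\mathbf R$,

$$s_n^{-1}\sqrt r\,\mathbf u^t\mathbf v=-\frac1{\sqrt r}\sum_{j=1}^rz_j^*+s_n^{-1}\mathbf u^t\hat{\mathbf H}^{-1}\mathbf R.$$

Since $s_n^2\ge\lambda_{\min}(\hat{\boldsymbol\Sigma})\|\hat{\mathbf H}^{-1}\mathbf u\|^2$, the last term has absolute value at most $\|\mathbf R\|/\lambda_{\min}^{1/2}(\hat{\boldsymbol\Sigma})$. This is $o_P(1)$ by (C1). Given the data, the $z_j^*$ are i.i.d. with mean zero and variance one, and (C5) is their Lindeberg condition. Lemma 1 gives both directions of (ii). As usual, it is applied for fixed data along subsequences on which the assumed convergence in probability is almost sure, with $\epsilon$ restricted to the rationals. □

**Proof of Theorem 2.** Delete the divisor $n\pi_j^*$ from $L$. The three moment bounds of Step 1 then hold with the two averages named in the theorem. No other step involves the weights. □

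## 5 Supplementary Material

This section gives the counterexamples cited in Remark 2. In all of them, $p=d=1$, so that $e_i(\theta)=y_i-\theta B(x_i)$ with $\theta\in\mathbb R$. Also $n=r^2$, $\theta_0=0$, and the errors are independent fair signs. Unless stated otherwise, $y_i=\epsilon_i$ and $\boldsymbol\pi$ is uniform. In that case the sample mean satisfies $\bar y=O_P(1/r)$, and $Z=r^{-1/2}\sum_jy_j^*$ is asymptotically standard normal.

Every example satisfies SLP's (A1)–(A4) as printed, with $\eta_i=0$, and has $\hat\theta$ consistent. In particular, the first half of (A3) asks that $n^{-1}\sum_i\|\mathbf g_i(\hat\theta)+\lambda P'(\hat\theta)\|^2/(n\pi_i)=O_P(q\hat\lambda)$. Its left side equals $\hat\lambda$ here, because either $\boldsymbol\pi$ is uniform or $\lambda=0$.

**Example 2** *($O_P$ is not enough in (C3))* Let $\lambda=0$ and $B(x)=x$. Let $x_i=\sqrt r$ for $i\le r$, and $x_i=0$ otherwise. Then $\hat\theta=O_P(1/r)$, $\hat H=2$ and $\hat\lambda\to4$ in probability, and the left side of (C3) equals $8$.

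With probability tending to $1/(8e)$, exactly two draws have $x_j^*\ne0$ and both have $y_j^*=1$. The only stationary point of $Q_n^*$ is then $r^{-1/2}$. On this event the left side of (3.5) tends to $2$, while the leading term on the right tends to $4$.

**Example 3** *(Lipschitz bounds at $\theta_0$ are not enough)* Fix a convex $C^2$ function $F$ with $F=0$ on $(-\infty,1]$ and $F'=1$ on $[2,\infty)$. Let $B\equiv1$, $\lambda=1$, $b=r^{-1/4}$ and

$$P(\theta)=(\theta-2b)^2+r^{-1}F\big(\sqrt r(\theta-b)\big).$$

Since $\ddot P$ is bounded and equals $2$ on $(-\infty,b]$, the printed (A4) holds with $h=O(r^{1/4})$. With probability tending to one, $\hat\theta=b+\bar y/2$, $\hat H=4$ and $\hat\psi_i=-2(y_i-\bar y)$.

The only stationary point of $Q_n^*$ is $b+t/\sqrt r$, where $4t+F'(t)=2Z$. On $\{Z>5\}$ we have $t>2$, so $F'(t)=1$. The remainder in (3.5) then equals $-1$, although $\hat\lambda\to4$.

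**Example 4** *(The weights $1/n$ are wrong in (C5))* Let $\lambda=0$, $B\equiv1$ and $y_i=x_i+\epsilon_i$, where $x_1=-x_2=r^{3/2}$ and all other $x_i$ vanish. The best constant approximation to the mean is $\theta_0=0$. Take $\pi_1=\pi_2=1/r$, with the remaining probabilities equal.

Then $\hat H=2$, $\hat\lambda\to12$, and (C1)–(C4) hold. We have $z_i^2/r\to1/3$ for $i=1,2$, and the other $z_i$ are uniformly bounded. The printed Lindeberg sum is $O_P(r/n)=o_P(1)$, but the sum in (C5) tends to $2/3$ for $\epsilon=1/2$. By Theorem 1(ii), (3.6) fails for the unique minimizer of $Q_n^*$.

**Example 5** *(The minimizer need not be global)* Let $B\equiv1$, $P(\theta)=\theta^4-2\theta^3+2$ and $\lambda=1-r^{-3/4}$. Then

$$Q_n^*(\theta)-Q_n^*(0)=\lambda\theta^2(\theta-1)^2+r^{-3/4}\theta^2-2\theta Z/\sqrt r,$$

and the same formula holds for $Q_n$ with $\bar y$ in place of $Z/\sqrt r$. Hence $|\hat\theta|\le2r^{3/4}|\bar y|=o_P(1)$, $\hat H\to2$ and $\hat\lambda\to4$.

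On $\{Z>1\}$, the displayed difference is at least $-Z/(2\sqrt r)$ for $|\theta|\le1/4$, and it is smaller than that at $\theta=1$. So no global minimizer of $Q_n^*$ satisfies (3.4).

**Example 6** *(Existence requires the growth condition)* Fix a convex $C^2$ function $F$ with $F(\theta)=\theta^2$ on $[-1,1]$ and $|F'|\le3$. Let $B\equiv r^{-1/2}$, $\lambda=1/r$ and $P(\theta)=F(\theta)-\theta^2$, so that $h=0$ on $\mathbb N_0=(-1,1)$.

With probability tending to one, $\hat\theta=\sqrt r\,\bar y$, $\hat H=2/r$ and $\hat\lambda=4(1-\bar y^2)/r$. Thus $q/(r\hat\lambda)\to1/2$. Up to a constant, $rQ_n^*(\theta)=F(\theta)-2Z\theta$, which has no stationary point on $\{|Z|>3/2\}$.
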